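\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\range}{range}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Proof of the Gradient Mapping Rates for the
Difference-of-Convex Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Gradient Mapping Rates for DCA}
\institute{}
\maketitle

\begin{abstract}
Rotaru, Patrinos and Glineur bounded the shortest step of the
difference-of-convex algorithm (DCA) in six curvature regimes, using a
separate sum-of-squares certificate for each. We prove their theorem, with the
same constants and parameter domains, from a single observation: a parabola
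below a function is also below every parabola above that function. The first
regime follows by the triangle inequality. Three more become one case once the
curvature interval is widened, and the last two follow by reversing time. No
multipliers have to be found and no certificates have to be checked. A few
additional lines give the two linear rates of the same authors and the concave
case of their conjecture.
\end{abstract}

\section{Introduction}
Consider the problem
\[
  \minimize_{x\in\R^d}\; F(x)\coloneqq f_1(x)-f_2(x),
  \qquad f_1\in\F_{\mu_1,L_1},\quad f_2\in\F_{\mu_2,L_2}.
\]
Here $\F_{\mu,\infty}$ consists of the proper lower semicontinuous functions
$f$ for which $f-\frac{\mu}{2}\|\cdot\|^2$ is convex. For finite $L$, the class
$\F_{\mu,L}$ consists of the real-valued $f\in\F_{\mu,\infty}$ for which
$\frac L2\|\cdot\|^2-f$ is convex too. The function $f_1$ is convex, while
$\mu_2$ may have either sign. The difference-of-convex algorithm
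(Algorithm~\ref{alg:dca}) repeatedly linearizes $f_2$ and minimizes the
resulting model; see \cite{PL97,LP18} for its theory and applications.

\begin{algorithm}[t]
\caption{Difference-of-convex algorithm (DCA)}\label{alg:dca}
\KwData{$f_1$, $f_2$, an integer $N\ge1$ and a point $x^0\in\dom\partial f_1$}
\For{$k=0,\dots,N$}{
  Pick $g^k\in\partial f_2(x^k)$\;
  Pick $x^{k+1}\in\argmin_{x}\{f_1(x)-\langle g^k,x\rangle\}$\;
}
\end{algorithm}

We are concerned with the shortest step $\min_k\|x^k-x^{k+1}\|$, also called
the best gradient mapping. An $O(1/\sqrt N)$ bound on it goes back to
\cite{PL97}. Sharper constants came from performance estimation
\cite{DT14,THG17}. Abbaszadehpeivasti, de Klerk and Zamani \cite{AKZ24} used it
to bound the gradient residual for convex $f_1$ and $f_2$, and transferred the
bound to steps by Toland duality. Residual bounds for weakly convex $f_2$ are
in \cite{RPG25a}. Gratton and Toint \cite{GT26} give a short proof of the order
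of convergence for smooth convex $f_1$ and $f_2$, without the sharp constants.

The bound on the shortest step for all curvatures is the main theorem of
Rotaru, Patrinos and Glineur \cite[Theorem~1]{RPG25}, and theirs is the only
proof of it that we know. It uses six descent lemmas, one per regime. Each
lemma combines interpolation inequalities with its own pair of multipliers and
rewrites the result through its own sum-of-squares identity.

\smallskip
\noindent\textit{Contributions.}
In Section~\ref{sec:sub} we prove that theorem from one lemma about a single
function at two points. Three observations replace the six certificates.
\begin{itemize}
\item In regimes $p_1,p_3,p_4,p_5$, only the strong convexity of $f_1$ matters.
This separates the two functions and removes $L_1$ from the computation.
\item Regimes $p_4$ and $p_5$ follow from the inequality for $p_3$, applied to
a wider curvature interval for $f_2$.
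\item A DCA trajectory for $f_1-f_2$, read backwards, is a DCA trajectory for
$f_2-f_1$. This turns $p_2$ and $p_6$ into $p_1$ and $p_4$.
\end{itemize}
Several ingredients have precedents. The inequality for $p_3$, which we derive
in a different way, is \cite[Lemma~4]{RPG25}, where its validity outside that
regime is noted. Versions for gradient descent appear in \cite{TV23} and
\cite[Lemma~4.3]{RGP24}. Kim \cite[Section~4.2]{Kim24} widens the function class
to reduce gradient descent with any stepsize to the optimal stepsize. The
reversal symmetry is remarked on in \cite{RPG25}, after the six lemmas have
been proved separately. We do not assume any of these results.

\smallskip
\noindent\textit{Setup and standing assumption.}
For $f\in\F_{\mu,L}$, put
$\partial f(x)\coloneqq\partial(f-\frac\mu2\|\cdot\|^2)(x)+\mu x$. If
$L<\infty$, the convex functions $f-\frac\mu2\|\cdot\|^2$ and
$\frac L2\|\cdot\|^2-f$ have a differentiable sum, so both are differentiable
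and $\partial f(x)=\{\nabla f(x)\}$. Their subgradient inequalities place $f$
between two parabolas: for $g\in\partial f(x)$ and $z\in\R^d$,
\begin{equation}\label{eq:par}
  \tfrac\mu2\|z-x\|^2\;\le\; f(z)-f(x)-\langle g,z-x\rangle
  \;\le\;\tfrac L2\|z-x\|^2 .
\end{equation}
For $L=\infty$ only the left inequality is used. Note that
$\F_{\mu_2,L_2}\subseteq\F_{\mu,L}$ whenever $\mu\le\mu_2$ and $L\ge L_2$.

\begin{definition}\label{def:traj}
A \emph{trajectory} of $(f_1,f_2)$ is a sequence of points
$x^0,\dots,x^{N+1}$ at which $f_1$ and $f_2$ are finite and for which there
exist vectors
\begin{equation}\label{eq:traj}
  g^k\in\partial f_2(x^k)\cap\partial f_1(x^{k+1}),\qquad k=0,\dots,N.
\end{equation}
\end{definition}
In \cite{RPG25}, Algorithm~\ref{alg:dca} is made well defined by assuming
$\dom\partial f_1\subseteq\dom\partial f_2$ and
$\range\partial f_2\subseteq\range\partial f_1$. Its iterates then form a
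trajectory, because $g^k\in\partial f_1(x^{k+1})$ is the optimality condition
of the subproblem. We work with arbitrary trajectories, and assume throughout
that
\begin{equation}\label{eq:A}\tag{A}
  0\le\mu_1<L_1\le\infty,\qquad \mu_2<L_2\le\infty,\qquad \mu_1+\mu_2>0 .
\end{equation}
The further hypothesis of \cite{RPG25} that $F$ be bounded below is not needed.

\section{Sublinear convergence rates}\label{sec:sub}
\begin{theorem}[Rotaru, Patrinos and Glineur]\label{thm:main}
Let $f_1\in\F_{\mu_1,L_1}$ and $f_2\in\F_{\mu_2,L_2}$, where the parameters
satisfy \eqref{eq:A} and lie in the domain of regime $p_i$ in
Table~\ref{tab:reg}. Then every trajectory $x^0,\dots,x^{N+1}$, and in
particular every run of $N+1$ iterations of DCA, satisfies
\begin{equation}\label{eq:rate}
  \tfrac12\min_{0\le k\le N}\|x^k-x^{k+1}\|^2
  \;\le\;\frac{F(x^0)-F(x^{N+1})}{\mu_1+\mu_2+p_iN}.
\end{equation}
\end{theorem}

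\begin{table}[t]
\centering
\caption{The six regimes of \cite{RPG25}, with the threshold
$\tau\coloneqq\frac{-L_2\mu_1}{L_2+\mu_1}$. Expressions containing an infinite
$L_1$ or $L_2$ are read as limits.}\label{tab:reg}
\renewcommand{\arraystretch}{1.7}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{|l|l|}
\hline
\textbf{Regime} & \textbf{Domain}\\ \hline
$p_1=\mu_1+\mu_2+\frac{(\mu_1-\mu_2)^2}{L_2-\mu_2}$
  & $0\le\mu_2\le\mu_1<L_2$\\ \hline
$p_2=\mu_1+\mu_2+\frac{(\mu_1-\mu_2)^2}{L_1-\mu_1}$
  & $0\le\mu_1\le\mu_2<L_1$\\ \hline
$p_3=\frac{(\mu_1+\mu_2)(L_2+\mu_1)}{L_2+\mu_2}$
  & $\tau\le\mu_2<0$, \quad $0<\mu_1<L_2$\\ \hline
$p_4=\frac{\mu_1^2(L_2+\mu_1)}{L_2^2}$
  & $\tau\le\mu_2<L_2$, \quad $0\le L_2\le\mu_1$\\ \hline
$p_5=\frac{\mu_1^2(\mu_1+\mu_2)}{\mu_2^2}$
  & $-\mu_1<\mu_2\le\tau$, \quad $\mu_2<0$\\ \hline
$p_6=\frac{\mu_2^2(L_1+\mu_2)}{L_1^2}$
  & $0\le\mu_1<L_1\le\mu_2$\\ \hline
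\end{tabular}
\end{table}

The proof is in Section~\ref{sec:proof}. The theorem is an upper bound. The
tightness of its constants, which \cite{RPG25} supports by numerical
experiments, is a separate question that we do not treat.

\subsection{One lemma to prove the sublinear rates}
\begin{lemma}[Two parabolas]\label{lem:two}
Let $f\in\F_{\mu,L}$ with $\mu<L<\infty$. For $x,y\in\R^d$, put
\[
  a=x-y,\qquad G=\nabla f(x)-\nabla f(y),\qquad
  D=f(y)-f(x)+\langle\nabla f(x),a\rangle .
\]
Then
\begin{align}
  2D&\ge\mu\|a-w\|^2+2\langle G,w\rangle-L\|w\|^2
     &&\text{for all } w\in\R^d,\label{eq:w}\\
  2(L+\mu)D&\ge\|G\|^2+\mu L\|a\|^2
     &&\text{if } \mu\le0\le L+\mu.\label{eq:half}
\end{align}
\end{lemma}
\begin{proof}
At the point $y+w$, compare the lower parabola \eqref{eq:par} based at $x$ with
the upper one based at $y$:
\[
  f(x)+\langle\nabla f(x),w-a\rangle+\tfrac\mu2\|w-a\|^2
  \;\le\; f(y)+\langle\nabla f(y),w\rangle+\tfrac L2\|w\|^2 .
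\]
This is \eqref{eq:w}. The best choice, $w=(G-\mu a)/(L-\mu)$, gives
\[
  2D\;\ge\; R\coloneqq\mu\|a\|^2+\frac{\|G-\mu a\|^2}{L-\mu}
  =\frac{\|G\|^2+\mu L\|a\|^2-2\mu\langle G,a\rangle}{L-\mu}.
\]
Exchanging $x$ and $y$ leaves $R$ unchanged and turns $D$ into
$\langle G,a\rangle-D$. Adding the two bounds gives $\langle G,a\rangle\ge R$.
Hence, if $\mu\le0\le L+\mu$,
\[
  \|G\|^2+\mu L\|a\|^2=(L-\mu)R+2\mu\langle G,a\rangle
  \;\le\;(L+\mu)R\;\le\;2(L+\mu)D,
\]
which is \eqref{eq:half}.\qed
\end{proof}
The intermediate bound $2D\ge R$ is the interpolation inequality of
\cite{THG17}, stated for $\mu<0$ in \cite{RGP24}. Deriving such a bound from a
test point and then symmetrizing it is classical
\cite[Theorem~2.1.5]{Nes18}.

Along a trajectory, write $\Delta x^k\coloneqq x^k-x^{k+1}$,
$\Delta F(x^k)\coloneqq F(x^k)-F(x^{k+1})$ and
\[
  D^k\coloneqq f_2(x^{k+1})-f_2(x^k)+\langle g^k,\Delta x^k\rangle,\qquad
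  G^{k+1}\coloneqq g^k-g^{k+1}.
\]
The next proposition contains everything we need about $f_1$. Its first line
is the classical descent estimate of \cite{PL97}.

\begin{proposition}[One iteration]\label{prop:one}
Every trajectory satisfies
\begin{align}
  2\Delta F(x^k)&\ge\mu_1\|\Delta x^k\|^2+2D^k
     \ge(\mu_1+\mu_2)\|\Delta x^k\|^2, && 0\le k\le N,\label{eq:dec}\\
  \|G^{k+1}\|&\ge\mu_1\|\Delta x^{k+1}\|, && 0\le k<N.\label{eq:G}
\end{align}
\end{proposition}
\begin{proof}
We have
$\Delta F(x^k)=[f_1(x^k)-f_1(x^{k+1})-\langle g^k,\Delta x^k\rangle]+D^k$. By
\eqref{eq:traj}, the left inequality of \eqref{eq:par} applies to both terms,
which gives \eqref{eq:dec}. Next, $g^k\in\partial f_1(x^{k+1})$ and
$g^{k+1}\in\partial f_1(x^{k+2})$. Adding the same inequality for these two
points in both orders gives
$\langle G^{k+1},\Delta x^{k+1}\rangle\ge\mu_1\|\Delta x^{k+1}\|^2$, and
Cauchy--Schwarz gives \eqref{eq:G}.\qed
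\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\begin{proof}
Let $m\coloneqq\min_{0\le k\le N}\|\Delta x^k\|$. For $i\in\{1,3,4,5\}$ we show
that
\begin{equation}\label{eq:goal}
  2\Delta F(x^k)\ge p_i\,m^2,\qquad 0\le k<N .
\end{equation}
Summing over $k$ and adding $2\Delta F(x^N)\ge(\mu_1+\mu_2)m^2$, from
\eqref{eq:dec}, then gives \eqref{eq:rate}.

If $L_2=\infty$, then $\tau=-\mu_1$, so $i\in\{1,3\}$ and $p_i=\mu_1+\mu_2$.
In this case \eqref{eq:goal} follows from \eqref{eq:dec}. Assume therefore that
$L_2<\infty$. We apply Lemma~\ref{lem:two} to $f_2$ at $(x,y)=(x^k,x^{k+1})$,
where $(a,G,D)=(\Delta x^k,G^{k+1},D^k)$.

\smallskip
\noindent\textit{Regime $p_1$: the triangle inequality.}
Let $\theta=\frac{\mu_1-\mu_2}{L_2-\mu_2}\in[0,1)$. Take $w$ of length
$\theta m$ pointing along $G$ (in any direction if $G=0$). Then
$\|a-w\|\ge(1-\theta)m$, and $\langle G,w\rangle\ge\mu_1\theta m^2$ by
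\eqref{eq:G}. Since $\mu_2\ge0$, inequalities \eqref{eq:dec} and \eqref{eq:w}
give
\[
  2\Delta F(x^k)\ge
  \big[\mu_1+\mu_2(1-\theta)^2+2\mu_1\theta-L_2\theta^2\big]m^2 .
\]
The bracket equals
$\mu_1+\mu_2+2(\mu_1-\mu_2)\theta-(L_2-\mu_2)\theta^2=p_1$.

\smallskip
\noindent\textit{Regimes $p_3$, $p_4$, $p_5$: widening the interval.}
Let $[\mu,L]\supseteq[\mu_2,L_2]$ be any bounded interval with $\mu\le0<L+\mu$.
Since $f_2\in\F_{\mu,L}$, we may insert \eqref{eq:half} and \eqref{eq:G} into
\eqref{eq:dec}:
\begin{equation}\label{eq:master}
  2\Delta F(x^k)\ge
  \frac{S\,\|\Delta x^k\|^2+\mu_1^2\,\|\Delta x^{k+1}\|^2}{L+\mu},
  \qquad S\coloneqq\mu_1(L+\mu)+\mu L .
\end{equation}
If $S\ge0$, the right-hand side is at least $\frac{S+\mu_1^2}{L+\mu}\,m^2$.
In regime $p_3$ we keep the given interval. In regimes $p_4$ and $p_5$ we move
one endpoint outwards until $S=0$:
\[
\renewcommand{\arraystretch}{1.7}
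\setlength{\arraycolsep}{7pt}
\begin{array}{c|cc|cc}
      & \mu & L & L+\mu & S\\ \hline
  p_3 & \mu_2 & L_2 & L_2+\mu_2 & (L_2+\mu_1)(\mu_2-\tau)\\
  p_4 & \tau & L_2 & \frac{L_2^2}{L_2+\mu_1} & 0\\
  p_5 & \mu_2 & \frac{-\mu_1\mu_2}{\mu_1+\mu_2}
      & \frac{\mu_2^2}{\mu_1+\mu_2} & 0
\end{array}
\]
The domains in Table~\ref{tab:reg} make these choices admissible.
\begin{itemize}
\item In $p_3$, we have $\tau\le\mu_2<0$ and $L_2+\mu_2>\mu_1+\mu_2>0$.
\item In $p_4$, the condition $\tau\le\mu_2<L_2$ excludes $L_2=0$, so $L_2>0$
and $\tau<0$.
\item In $p_5$, we have $\mu_2<0$. Multiplying $\mu_2\le\tau$ by $L_2+\mu_1>0$
gives $(\mu_1+\mu_2)L_2\le-\mu_1\mu_2$, that is, $L_2\le L$.
\end{itemize}
In each row $\frac{S+\mu_1^2}{L+\mu}=p_i$; for the first row, note that
$S+\mu_1^2=(\mu_1+\mu)(\mu_1+L)$. This proves \eqref{eq:goal}.

\smallskip
\noindent\textit{Regimes $p_2$, $p_6$: reversing time.}
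By \eqref{eq:traj}, the sequence $x^{N+1},\dots,x^0$ is a trajectory of
$(f_2,f_1)$. It has the same shortest step, and its objective $-F$ decreases by
the same total amount $F(x^0)-F(x^{N+1})$. The exchanged pair satisfies
\eqref{eq:A} because $\mu_2\ge0$. Exchanging the indices $1$ and $2$ maps the
domain of $p_2$ onto that of $p_1$. It maps the domain of $p_6$ onto
$0\le\mu_2<L_2\le\mu_1$, which lies in that of $p_4$ since $\tau<0$ there. It
also turns the formulas for $p_1$ and $p_4$ into those for $p_2$ and $p_6$.
Thus \eqref{eq:rate} follows from the cases already proved.\qed
\end{proof}

\section{Linear rates for any number of iterations}\label{sec:lin}
The same argument gives more than Theorem~\ref{thm:main}. Let
$E_N(z)\coloneqq\sum_{j=1}^{2N}z^{-j}$. Part~(i) below recovers Theorems~2
and~3 of \cite{RPG25}, which are proved there with two further families of
multipliers. Part~(ii) implies the last of the three bounds in
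\cite[Conjecture~1]{RPG25}, the one for concave $F$. We do not settle the other
two.

\begin{corollary}\label{cor:lin}
Assume \eqref{eq:A} and let $x^0,\dots,x^{N+1}$ be a trajectory.

\noindent\textup{(i)} Suppose that either the parameters lie in regime $p_4$
and $z=L_2/\mu_1$, or $L_2+\mu_2\le0$ and $z=\mu_2/\mu_1$. Then
\[
  \tfrac12\|x^N-x^{N+1}\|^2\le
  \frac{F(x^0)-F(x^{N+1})}{\mu_1+\mu_2+\mu_1E_N(z)} .
\]
\textup{(ii)} In regime $p_6$,
\[
  \tfrac12\|x^0-x^1\|^2\le
  \frac{F(x^0)-F(x^{N+1})}{\mu_1+\mu_2+\mu_2E_N(L_1/\mu_2)} .
\]
\end{corollary}
\begin{proof}
If $L_2+\mu_2\le0$, then $\mu_2<0$ and
$L_2\le-\mu_2\le\frac{-\mu_1\mu_2}{\mu_1+\mu_2}$, so the parameters lie in
regime $p_5$. In both cases of (i), inequality \eqref{eq:master} with $S=0$
therefore reads
\[
  2\Delta F(x^k)\ge p_i\|\Delta x^{k+1}\|^2,\qquad
  p_i=\mu_1(z^{-1}+z^{-2})>0,\qquad 0\le k<N .
\]
In both cases $f_2\in\F_{-r,r}$ with $r=\mu_1|z|$, since $\mu_2\ge\tau>-L_2$ in
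regime $p_4$. Applying \eqref{eq:half} with $(\mu,L)=(-r,r)$ gives
$\|G^{k+1}\|\le r\|\Delta x^k\|$, so
$\|\Delta x^{k+1}\|\le|z|\,\|\Delta x^k\|$ by \eqref{eq:G}. Hence
\[
  2\Delta F(x^k)\ge\mu_1(z^{-1}+z^{-2})\,z^{-2(N-1-k)}\|\Delta x^N\|^2 .
\]
Summing over $k<N$ and adding \eqref{eq:dec} for $k=N$ proves (i). Part~(ii) is
the first case of (i) applied to the reversed trajectory.\qed
\end{proof}

\section{Rates for proximal gradient descent (PGD)}
Let $F=\varphi+h$, with $\varphi\in\F_{\mu_\varphi,L_\varphi}$ smooth and
$h\in\F_{\mu_h,L_h}$, $\mu_h\ge0$. PGD with stepsize $\gamma$ coincides with
DCA for $f_1=h+\frac1{2\gamma}\|\cdot\|^2$ and
$f_2=\frac1{2\gamma}\|\cdot\|^2-\varphi$ \cite{LP18,RPG25a}. As in
\cite{RPG25}, the results above apply to it whenever
$\gamma(L_\varphi-\mu_h)<2$, with
\[
  \mu_1=\gamma^{-1}+\mu_h,\quad L_1=\gamma^{-1}+L_h,\quad
  \mu_2=\gamma^{-1}-L_\varphi,\quad L_2=\gamma^{-1}-\mu_\varphi .
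\]
Projected gradient descent is included, since our proof allows $f_1$ to take
the value $+\infty$. In this language, widening the interval means
overestimating $L_\varphi$ in regime $p_4$ and underestimating $\mu_\varphi$ in
regime $p_5$. This explains why $p_4$ does not depend on $L_\varphi$ and $p_5$
does not depend on $\mu_\varphi$.

\section{Conclusion}
All six rates of \cite{RPG25} come from comparing two parabolas at one test
point. Up to reversing time and widening the curvature interval there are only
two cases, according to the sign of the lower curvature: the triangle
inequality handles one, and symmetrization handles the other. It remains to be
seen whether a similarly short argument gives the rates conjectured in
\cite{RPG25} for the part of regime $p_5$ where $L_2+\mu_2>0$.

\end{document}
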